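# Global Optimality and Exact Risk of Weighted Nuclear Norm Regression beyond Orthogonal Designs

Claude

*Autonomous unpublished manuscript*

We study multivariate linear regression penalized by the weighted nuclear norm (WNN) with non-decreasing weights, a non-convex problem whose closed-form solution requires an orthogonal design. We allow any bounded condition number, and more predictors than observations. We assume that the number $d_2$ of responses is small relative to the number $d_1$ of predictors, and that the signal is randomly oriented relative to the design. The latter covers every fixed signal under an isotropic Gaussian design. For all weights simultaneously, every local minimizer is globally optimal up to a relative error of order $\sqrt{(d_2+\log d_1)/d_1}$. There is exactly one local minimizer if the signal has spectral gaps of that order where the weights jump. Randomly initialized ADMM converges to a local minimizer. We obtain the estimation error with its exact constant, and give data-driven weights under which WNN is asymptotically optimal among all estimators. The best-tuned nuclear norm can be worse by an arbitrarily large factor. Two examples show that neither assumption can be dropped.

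**KEYWORDS**

Weighted Nuclear Norm, Global Optimality, ADMM, Exact Risk, Optimal Weights

## 1 | INTRODUCTION

Suppose that a design $X\in\mathbb R^{n\times d_1}$ and responses $Y\in\mathbb R^{n\times d_2}$ follow the model
$$Y=X\Theta^\star+E,\tag{1}$$
where $E$ has independent $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$, and the unknown matrix $\Theta^\star$ has rank $r^\star$. The standard nuclear norm (SNN) estimator of Yuan et al. (2007) penalizes all singular values equally. To reduce its bias, Suh, Lin and Huo (2024) proposed to minimize
$$F(\Theta):=\frac1{2n}\|Y-X\Theta\|_{\rm F}^2+\Omega(\Theta),\qquad \Omega(\Theta):=\sum_jw_j\sigma_j(\Theta),\tag{2}$$
where $\sigma_1(\Theta)\ge\sigma_2(\Theta)\ge\cdots$ and $0\le w_1\le w_2\le\cdots$. We absorb their tuning parameter into the weights.

Their algorithm, WMVR-ADMM, is guaranteed to reach a stationary point, whereas their error bound concerns a global minimizer. They close with two open questions. Can the algorithm reach the global minimizer? For which weights is WNN more accurate than SNN?

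### 1.1 | Contributions

We answer both questions when $d_2$ is at most a small multiple of $d_1$ and the signal is randomly oriented relative to the design. The design need not be close to orthogonal. We place no condition on the rank, the signal strength or the size of the weights.

For the first question, Theorem 1 shows that every local minimizer is nearly global, and is the unique global minimizer under a small gap condition. Theorem 5 shows that randomly initialized WMVR-ADMM converges to a local minimizer. Without our assumptions the answer is negative (Proposition 10).

For the second question, Theorem 6 expresses the error of every local minimizer as a sum of explicit scalar terms, one for each weight. This identifies the optimal weights. They are non-decreasing, they can be estimated from the data, and no estimator improves on them to first order (Theorems 7 and 8). For strong low-rank signals and an isotropic Gaussian design with $d_1/n\to\gamma<1$, the best-tuned SNN has $1+(1-\gamma)^{-2}$ times the squared error of WNN (Corollary 9).

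The proofs rest on one observation. In the basis of its own right singular vectors, a local minimizer is a list of ridge regressions with different ridge parameters. The matrices describing these regressions nearly commute, so the second-order conditions force the basis to sort the signal correctly. A dual certificate then gives exact global optimality.

### 1.2 | Additional Related Literature

For orthogonal designs, (2) is solved by weighted singular value thresholding (Chen et al., 2013; Gu et al., 2017). General results on non-convex penalties compare the curvature of the loss with the concavity of the penalty (Loh and Wainwright, 2015). They do not apply here, since $\Omega$ has a concave kink wherever two singular values with different weights meet. Landscape guarantees based on restricted isometry fail once the isometry constant reaches $1/2$ (Zhang et al., 2019). Recent analyses of regularized matrix factorization concern the identity design (Chen et al., 2025; Kamber and Parhi, 2026).

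Exact risks and optimal shrinkage are known for matrix denoising (Donoho and Gavish, 2014; Gavish and Donoho, 2017) and for single-response ridge regression (Dicker, 2016; Dobriban and Wager, 2018). Our optimal benchmark is the risk of oracle multivariate ridge regression, in the tradition of Efron and Morris (1972) and Brown and Zidek (1980). What is new is that the non-convex program (2) attains it at every local minimizer.

Several tools are borrowed. Writing spectral penalties as optimized ridge penalties is standard (Argyriou et al., 2008), and Suh et al. use a ridge surrogate for tuning. Our certificate is a continuum analogue of the semidefinite certificates of Gilman et al. (2022) for nearly commuting quadratic forms. The saddle-avoidance argument follows Lee et al. (2019) and Liu and Yin (2019).

### 1.3 | Organization

Section 2 treats global optimality, Section 3 the estimation error, and Section 4 the choice of weights. Section 5 gives the counterexamples and Section 6 concludes. The remaining proofs are in the Appendix.

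## 2 | GLOBAL OPTIMALITY AND CONVERGENCE ANALYSIS

We first fix the assumptions, then describe the local minimizers, and finally turn to the algorithm.

### 2.1 | Assumptions and Notation

Put $A:=X^\top X/n$ and $B:=X^\top Y/n$. Let $\mu$ be the empirical distribution of the $d_1$ eigenvalues of $A$. Fix any $K\ge2$.

**(A1)** The non-zero eigenvalues of $A$ lie in $J:=[1/K,K]$, and $\mu(\{0\})$ is either $0$ or lies in $[1/K,1-1/K]$.

**(A2)** $\Theta^\star=U^\star{\rm diag}(\theta_j)V^{\star\top}$, where $\theta_1\ge\dots\ge\theta_{d_2}\ge0$, the orthogonal matrix $V^\star$ and the design $X$ are fixed. The matrix $U^\star$ is uniform among $d_1\times d_2$ matrices with orthonormal columns, and independent of $E$.

The signals simulated by Suh et al. satisfy (A2) conditionally on $(\theta,V^\star)$. Our results also cover **every fixed** $\Theta^\star$ when $X$ has independent $\mathcal N(0,1)$ entries. Indeed, for an independent uniform rotation $O$, the pair $(XO,O^\top\Theta^\star)$ gives an isometric problem and satisfies (A2) given $XO$. For this design, (A1) holds with exponentially high probability if $d_1/n$ is bounded and stays away from $1$.

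Throughout, the columns of $\Theta$ are restricted to the range of $A$, on which $A$ is invertible. Shrinking the other component preserves the fit and increases no singular value. Hence the restriction leaves $\min F$ unchanged, and it discards no local minimizer when $w_1>0$.

Define
$$\eta:=\sqrt{\frac{d_2+\log d_1}{d_1}},\qquad \tau:=\frac{\sigma^2d_1}{n},\qquad h_j:=\theta_j^2+\tau .$$
The constants $c,C,\eta_0>0$ depend only on $K$, and $c,C$ may change between occurrences. Except in Theorem 5 and Section 5, we assume (A1), (A2) and $\eta\le\eta_0$. We write $x=(1\pm\epsilon)y$ for $|x-y|\le\epsilon y$. The Euclidean norm is $|\cdot|$.

Ridge regression is parametrized by $\alpha\in[0,1]$ through $q_\alpha(a):=(1-\alpha+\alpha a)^{-1}$, so that $\alpha q_\alpha(A)=(A+\frac{1-\alpha}{\alpha}I)^{-1}$. On $J$ we have $1/K\le q_\alpha\le K$ and
$$\alpha q_\alpha-\beta q_\beta=(\alpha-\beta)q_\alpha q_\beta,\qquad q_\alpha-q_\beta=-(\alpha-\beta)(a-1)q_\alpha q_\beta.\tag{3}$$
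The derivative of $\log\{(1-\beta)q_\beta(a)\}$ with respect to $\log(1-\beta)$ is $aq_\beta(a)\ge1/K$. Thus, for $\beta\le\beta'<1$,
$$\frac{(1-\beta')q_{\beta'}}{(1-\beta)q_\beta}\le\Big(\frac{1-\beta'}{1-\beta}\Big)^{1/K}\le e^{-(\beta'-\beta)/K}.\tag{4}$$

Finally, let $\nu_s(da):=(sa^2+\tau a)\mu(da)$, a measure on $J$ with mass comparable to $s+\tau$, and set
$$W(s,\alpha):=(1-\alpha)\Big(\int q_\alpha^2\,d\nu_s\Big)^{1/2},\qquad \bar\alpha_j:=\min\{\alpha:W(\theta_j^2,\alpha)\le w_j\}.$$
The noise level is $w_\circ:=W(0,0)=\sigma\sqrt{{\rm tr}(A)/n}$. The number of relevant components is
$$k:=\max\big\{r^\star,\ \#\{j:w_j<(1+\sqrt\eta)w_\circ\}\big\}.$$

### 2.2 | Local Minimizers Are Global

Let $F_{\rm LS}$ be the minimum of the unpenalized loss.

**Theorem 1** *There is an event $\mathcal A$ of probability at least $1-d_1^{-2}$ on which the following hold for all non-decreasing weights simultaneously.*

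*(a) Every local minimizer $\widehat\Theta$ of $F$ satisfies*
$$F(\widehat\Theta)-\min F\le C\eta\,\min\big\{\min F-F_{\rm LS},\ \Omega(\Theta^\star)+k\tau\big\}.$$

*(b) Suppose that each $j$ with $w_j<w_{j+1}$ satisfies*
$$h_j\ge(1+C\eta)h_{j+1}\qquad\text{or}\qquad w_j\ge(1+C\eta)W(\theta_j^2,0).$$
*Then $F$ has exactly one local minimizer.*

The second alternative in (b) says that component $j$ is thresholded to zero. Since $\mathcal A$ does not depend on the weights, they may be chosen from the data.

Put $M(\alpha):=\alpha B^\top q_\alpha(A)B$ and $\phi_j(\alpha):=w_j^2\alpha/(1-\alpha)$, with $\phi_j\equiv0$ if $w_j=0$. If $\Theta$ has ordered right singular vectors $v_j$ and $t_j=\Theta v_j$, then
$$F(\Theta)-F(0)=\sum_j\big\{\tfrac12t_j^\top At_j-t_j^\top Bv_j+w_j|t_j|\big\}.\tag{5}$$
Set $\alpha_j=|t_j|/(|t_j|+w_j)$, with $\alpha_j=1$ if $w_j=0$. When $\alpha_j>0$ we have $2w_j|t_j|=\frac{1-\alpha_j}{\alpha_j}|t_j|^2+\phi_j(\alpha_j)$. Completing the square gives
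$$2F(\Theta)-2F(0)\ge\sum_j\big\{\phi_j(\alpha_j)-v_j^\top M(\alpha_j)v_j\big\},\tag{6}$$
with equality exactly when $t_j=\alpha_jq_{\alpha_j}(A)Bv_j$ for all $j$.

The proof of Theorem 1 uses three lemmas, proved in the Appendix.

**Lemma 2** *Let $B$ have full column rank and let $\widehat\Theta$ be a local minimizer. Its ordered right singular vectors $V=(v_1,\dots,v_{d_2})$ can be chosen so that, with $\alpha_j$ as above,*
$$z_j:=q_{\alpha_j}(A)Bv_j,\qquad g_j(\beta):=(1-\beta)|q_\beta(A)Bv_j|,$$
*the following hold.*

1. *$\widehat\Theta v_j=\alpha_jz_j$ and $\alpha_j=\min\{\beta:g_j(\beta)\le w_j\}$.*
2. *The vectors $z_j$ are mutually orthogonal.*
3. *If $i<j$ and $T=B^\top q_{\alpha_i}(A)q_{\alpha_j}(A)B$, then $v_i^\top Tv_i\ge v_j^\top Tv_j$.*

For a function $f$ that is $C^1$ on $J$, let $\|f\|:=\sup_J|f|+\sup_J|f'|+|f(0)|$. The last term is omitted if $\mu(\{0\})=0$, and functions specified only on $J$ have $f(0)=0$. We may write $X^\top E/n=\sqrt{\tau/d_1}\,A^{1/2}Z$, where $Z$ is a standard Gaussian $d_1\times d_2$ matrix. Put
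$$\Xi:=[U^\star,\ Z/\sqrt{d_1}],\qquad S:=\Theta^{\star\top}\Theta^\star,\qquad H:=S+\tau I.$$

**Lemma 3** *On an event $\mathcal A$ of probability at least $1-d_1^{-2}$, all such $f$ satisfy*
$$\Big\|\Xi^\top f(A)\Xi-\Big(\int f\,d\mu\Big)I\Big\|_{\rm op}\le C\eta\|f\|,\tag{7}$$
$$\Big\|H^{-1/2}\Big\{B^\top f(A)B-\int f(a)(a^2S+\tau aI)\,\mu(da)\Big\}H^{-1/2}\Big\|_{\rm op}\le C\eta\|f\|.\tag{8}$$
*In particular, $B$ has full column rank.*

**Lemma 4** *On $\mathcal A$, take any local minimizer, and put $s_j:=v_j^\top Sv_j$, $\Delta_j:=s_j+\tau$ and $\Delta:={\rm diag}(\Delta_j)$.*

1. *$\Delta_j=(1\pm C\eta)h_j$ and $1-\alpha_j=(1\pm C\eta)(1-\bar\alpha_j)$.*
2. *For all $\alpha,\beta$, $\ v_j^\top B^\top q_\alpha(A)q_\beta(A)Bv_j=(1\pm C\eta)\int q_\alpha q_\beta\,d\nu_{\theta_j^2}$.*
3. *The off-diagonal part of $(z_i^\top f(A)z_j)_{ij}$ lies between $\pm C\eta\|f\|\Delta$ in the semidefinite order.*
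4. *$\alpha_j=\bar\alpha_j=0$ for $j>k$, and $v^\top Sv\le C\eta\tau$ for every unit vector $v\in\mathcal T:={\rm span}\{v_j:j>k\}$.*

#### 2.2.1 | Proof of Theorem 1

Step 1 proves (a), and Steps 2–4 prove (b).

**Step 1.** By (3), the derivative of $\phi_j(\beta)-v_j^\top M(\beta)v_j$ is $(w_j^2-g_j(\beta)^2)/(1-\beta)^2$, so $\alpha_j$ minimizes this function. Equality holds in (6), and $2F(0)-2F_{\rm LS}={\rm tr}\,M(1)$. Therefore
$$2F(\widehat\Theta)-2F_{\rm LS}=\sum_j\hat e_j,\qquad \hat e_j:=\min_\beta\big\{(1-\beta)v_j^\top B^\top q_1(A)q_\beta(A)Bv_j+\phi_j(\beta)\big\}.$$
Lemma 4(2) gives $\hat e_j=(1\pm C\eta)e_j$, where
$$e_j:=\min_\beta\Big\{(1-\beta)\int q_1q_\beta\,d\nu_{\theta_j^2}+\phi_j(\beta)\Big\}$$
does not depend on the local minimizer. Applying this also to a global minimizer proves the first bound.

For the second bound, taking $1-\beta=\min(1,w_j/\sqrt{h_j})$ shows that
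$$e_j\le C\min(h_j,w_j\sqrt{h_j})\le C(w_j\theta_j+\tau).$$
This handles the terms $j\le k$. The remaining terms sum to the trace of $M(1)$ on $\mathcal T$. By (8) and Lemma 4(4), $|v^\top M(1)v-\tau\mu(J)|\le C\eta\tau$ for unit $v\in\mathcal T$. The spaces $\mathcal T$ of two local minimizers have equal dimension, and their intersection has codimension at most $k$ in each. The two traces thus differ by at most $C\eta k\tau$.

**Step 2.** Let $\ell$ be the rank of $\widehat\Theta$. Lower every weight after $w_{\ell+1}$ to $w_{\ell+1}$. This does not increase $F$ and preserves $F(\widehat\Theta)$. It also preserves Lemma 2(1), since $|Bv_j|\le|Bv_{\ell+1}|\le w_{\ell+1}$ for $j>\ell$. It suffices to show that $\widehat\Theta$ is the unique global minimizer for the new weights.

Let $\mathcal J:=\{j:w_j<w_{j+1}\}$. Every $j\in\mathcal J$ has $\alpha_j>0$. By Lemma 4(2), it must satisfy the first alternative in (b).

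Let $L$ be a constant, fixed in Step 3, and take $\eta_0\le1/(KL)$. The integral $\int q_\beta^2d\nu_s$ is affine in $s$, has slope at least $c$, and is at most $C(s+\tau)$. So, if the constant in (b) is large enough, Lemma 4(2) gives
$$\min_{i\le j}g_i\ge e^{2L\eta}\max_{i>j}g_i\qquad(j\in\mathcal J).$$
Define
$$g(\beta):=\max\Big\{w_1,\ \max_{j\in\mathcal J}\min\big(w_{j+1},\,e^{L\eta}\max_{i>j}g_i(\beta)\big)\Big\}.$$
Then, for every $i$,
$$\min(w_i,e^{L\eta}g_i)\le g\le\max(w_i,e^{-L\eta}g_i).$$
For the left inequality, use the largest $j\in\mathcal J$ below $i$, or $w_1$ if there is none. For the right inequality, treat $j<i$ and $j\ge i$ separately. Combining these bounds with (4) yields
$$\begin{aligned}e^{L\eta(\beta-\alpha_i)}g_i(\beta)\le g(\beta)&\le w_i&&\text{if }\beta>\alpha_i,\\ w_i\le g(\beta)&\le e^{-L\eta(\alpha_i-\beta)}g_i(\beta)&&\text{if }\beta<\alpha_i.\end{aligned}\tag{9}$$

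Put $\Phi(\alpha):=\int_0^\alpha g(\beta)^2(1-\beta)^{-2}d\beta$. By (9), $\alpha_i$ minimizes $\phi_i-\Phi$. The value $\alpha=1$ occurs only if $w_1=0$, and then $g\le g_1$ makes $\Phi(1)$ finite.

**Step 3.** Define $P$ by $Pv_j=\{M(\alpha_j)-\Phi(\alpha_j)I\}v_j$. It is symmetric by (3) and Lemma 2(2). Let
$$Q(\alpha):=P+\Phi(\alpha)I-M(\alpha).$$
Using (3) and Lemma 2(2) again, its entries in the basis $V$ are
$$Q_{ii}=\int_{\alpha_i}^{\alpha}\frac{g(\beta)^2-g_i(\beta)^2}{(1-\beta)^2}\,d\beta,\qquad Q_{ij}=(\alpha-\alpha_i)(\alpha-\alpha_j)\,z_i^\top(A-I)q_\alpha(A)z_j\quad(i\ne j).$$
Since $g_i(\beta)^2\ge c(1-\beta)^2\Delta_i$, (9) gives $Q_{ii}\ge cL\eta\Delta_i(\alpha-\alpha_i)^2$. By Lemma 4(3), the off-diagonal part is at least $-C\eta\,{\rm diag}\{\Delta_i(\alpha-\alpha_i)^2\}$. These two constants do not depend on $L$. Choosing $L$ large gives
$$Q(\alpha)\succeq\eta\sum_i\Delta_i(\alpha-\alpha_i)^2v_iv_i^\top .\tag{10}$$

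**Step 4.** Let $\Theta'$ be arbitrary, with quantities $v_j',\alpha_j'$ as in (6). Then
$$\begin{aligned}2F(\Theta')-2F(0)&\ge\sum_j\{\phi_j(\alpha_j')-\Phi(\alpha_j')\}-{\rm tr}P+\sum_jv_j'^\top Q(\alpha_j')v_j'\\&\ge2F(\widehat\Theta)-2F(0)+\sum_jv_j'^\top Q(\alpha_j')v_j'.\end{aligned}$$
By (10), $\widehat\Theta$ is a global minimizer.

If $F(\Theta')=F(\widehat\Theta)$, then (10) puts each $v_j'$ in ${\rm span}\{v_i:\alpha_i=\alpha_j'\}$. Equality in (6) then gives $\Theta'v_j'=\alpha_j'q_{\alpha_j'}(A)Bv_j'=\widehat\Theta v_j'$. Hence $\Theta'=\widehat\Theta$. □

### 2.3 | Convergence of WMVR-ADMM

Let ${\rm prox}(N)$ denote the minimizers of $\Omega(\Theta)+\frac\rho2\|\Theta-N\|_{\rm F}^2$. By von Neumann's trace inequality and its equality case, they are obtained from the ordered SVDs of $N$ by replacing $\sigma_j(N)$ with $(\sigma_j(N)-w_j/\rho)_+$. One iteration of WMVR-ADMM is
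$$\Theta^+\in{\rm prox}(\Gamma-\Lambda/\rho),\qquad \Gamma^+=(A+\rho I)^{-1}(B+\rho\Theta^++\Lambda),\qquad \Lambda^+=\Lambda+\rho(\Theta^+-\Gamma^+).$$

**Theorem 5** *Fix any $X$ of rank at least $d_2$, any $\Theta^\star$, any non-decreasing weights, and $\rho>\|A\|_{\rm op}$. Draw the initial pair $(\Gamma,\Lambda)$, independently of the data, from any density on pairs with columns in the range of $A$. Almost surely, WMVR-ADMM converges to a strict local minimizer of $F$.*

The conclusion extends to data-dependent weights that take countably many values, such as weights rounded to rationals. Together, Theorems 1 and 5 show that the algorithm attains the minimum of (2) within the error in (a), and finds the exact global minimizer under (b).

**Remark** Nearly orthogonal designs need neither (A2) nor $d_2\ll d_1$. Suppose that $\|A-I\|_{\rm op}\le\eta\le\eta_0$ and that $B$ has full column rank. Then (8) holds deterministically with $S=B^\top B$, $\tau=0$ and $\mu=\delta_1$. Part (b) and the first bound in (a) use only (8), so they hold with $\theta_j$ replaced by $\sigma_j(B)$. This covers isotropic Gaussian designs with $d_2\le d_1\ll n$.

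## 3 | STATISTICAL PROPERTIES OF THE ESTIMATOR

### 3.1 | Exact Estimation Error

Define the ridge risk
$$R(s,\alpha):=s\,\mu(\{0\})+\int_J\{s(1-\alpha)^2+\tau\alpha^2a\}\,q_\alpha(a)^2\,\mu(da),\qquad R_j:=R(\theta_j^2,\bar\alpha_j).$$
If $s'+\tau=(1\pm\epsilon)(s+\tau)$ and $1-\alpha'=(1\pm\epsilon)(1-\alpha)$ with $\epsilon\le1/2$, a term-by-term comparison gives
$$|R(s',\alpha')-R(s,\alpha)|\le C\epsilon\{R(s,\alpha)+\tau\}.\tag{11}$$

**Theorem 6** *On $\mathcal A$, for all non-decreasing weights and every local minimizer,*
$$\Big||(\widehat\Theta-\Theta^\star)v_j|^2-R_j\Big|\le C\eta(R_j+\tau)\qquad(1\le j\le d_2),$$
$$\Big|\|\widehat\Theta-\Theta^\star\|_{\rm F}^2-\sum_jR_j\Big|\le C\eta\Big(\sum_jR_j+k\tau\Big).$$

**Proof** Let $f_0=(1-\alpha_j)q_{\alpha_j}$ and $f_1=\alpha_j\sqrt a\,q_{\alpha_j}$ on $J$, with $f_0(0)=1$ and $f_1(0)=0$. By Lemma 2(1),
$$(\widehat\Theta-\Theta^\star)v_j=-f_0(A)\Theta^\star v_j+\sqrt{\tau/d_1}\,f_1(A)Zv_j .$$
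Assumption (A1) gives $\|f_i\|^2\le C\int f_i^2d\mu$. By (7), the squared norm is therefore $(1\pm C\eta)R(s_j,\alpha_j)$. Lemma 4(1) and (11) prove the first claim.

Sum this claim over $j\le k$. For $j>k$ we have $R_j=0$ and $\widehat\Theta v_j=0$, so the remaining error is the trace of $S$ on $\mathcal T$. That compression has rank at most $r^\star\le k$, and norm at most $C\eta\tau$ by Lemma 4(4). □

### 3.2 | Optimal Weights and a Matching Lower Bound

With $D=\alpha/(1-\alpha)$,
$$\frac{\partial R}{\partial D}=2(\tau D-s)\int\frac{a}{(1+Da)^3}\,\mu(da).$$
So $R$ is minimized at $D=s/\tau$. The corresponding weight and risk are
$$w^{\rm opt}(\theta)=\tau\Big(\int\frac{a\,\mu(da)}{\tau+\theta^2a}\Big)^{1/2},\qquad R^{\rm opt}(\theta)=\int\frac{\tau\theta^2\,\mu(da)}{\tau+\theta^2a}.\tag{12}$$
The function $w^{\rm opt}$ decreases from $w_\circ$ to $0$. The optimal weights are therefore non-decreasing in $j$, as (2) requires.

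This settles the comparison with SNN. Up to the error in Theorem 6, WNN beats SNN with parameter $\lambda$ exactly when $\sum_jR_j$ is smaller than its value at $w_j\equiv\lambda$. Each $R_j$ is non-increasing in $w_j$ below $w^{\rm opt}(\theta_j)$ and non-decreasing above it.

Put $\mathcal R:=\sum_jR^{\rm opt}(\theta_j)$.

**Theorem 7** *Every estimator $\widetilde\Theta$, even one that knows $\theta$, $V^\star$ and $\sigma$, satisfies $\mathbb E\|\widetilde\Theta-\Theta^\star\|_{\rm F}^2\ge(1-C\eta)\mathcal R$.*

The expectation includes $U^\star$. The bound therefore also holds for the minimax risk over matrices with singular values $\theta$.

## 4 | DATA-DRIVEN WEIGHTS

Write $m_l:=\int a^l\mu(da)$, and take $\sigma$ to be known. Define
$$\hat\theta_j^2:=\frac{(\sigma_j(B)^2-m_1\tau)_+}{m_2},\qquad \hat w_j:=\begin{cases}w^{\rm opt}(\hat\theta_j)&\text{if }\hat\theta_j^2>\tau\sqrt\eta,\\2w_\circ&\text{otherwise.}\end{cases}\tag{13}$$
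These weights are non-decreasing and require no tuning.

**Theorem 8** *Let $r^\star\ge1$. With the weights (13), any choice of local minimizer satisfies*
$$\|\widehat\Theta-\Theta^\star\|_{\rm F}^2\le(1+C\eta)\mathcal R+C\eta\,r^\star\tau,$$
*both on $\mathcal A$ and in expectation. On $\mathcal A$ the error is also at least $(1-C\eta)\mathcal R-C\eta r^\star\tau$.*

Since $R^{\rm opt}(\theta)\ge c\min(\theta^2,\tau)$, WNN is optimal among all estimators to first order whenever $\eta\to0$ and $\theta_{r^\star}^2/(\eta\tau)\to\infty$.

**Proof** By (8) with $f=1$, we have $|\hat\theta_j^2-\theta_j^2|\le C\eta h_j$. Hence $\hat w_j=2w_\circ$ for $j>r^\star$, and $k=r^\star$.

In the first case of (13), $\hat w_j=(1\pm C\eta)w^{\rm opt}(\theta_j)$. By (4), $1-\bar\alpha_j$ is within a factor $1\pm C\eta$ of its optimal value. By (11), $R_j\le(1+C\eta)R^{\rm opt}(\theta_j)+C\eta\tau$.

In the second case, $\theta_j^2\le2\tau\sqrt\eta$ and $\bar\alpha_j=0$. Thus $R_j-R^{\rm opt}(\theta_j)\le K\theta_j^4/\tau\le C\eta\tau$. As $R_j\ge R^{\rm opt}(\theta_j)$ in both cases, Theorem 6 gives the claims on $\mathcal A$.

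Almost surely, Lemma 2(1) gives $|(B-A\widehat\Theta)v_j|=g_j(\alpha_j)\le2w_\circ$. Consequently,
$$\|\widehat\Theta-\Theta^\star\|_{\rm F}^2\le C\big(\mathcal R+d_2\tau+\tau\|Z\|_{\rm F}^2/d_1\big).$$
By Cauchy–Schwarz, $\mathcal A^c$ contributes at most $Cd_1^{-1}(\mathcal R+d_2\tau)$ to the expectation. □

**Corollary 9** *Let $A$ be invertible, and let $K$ and $r^\star\ge1$ be fixed. Suppose that $\eta\to0$, $d_2\to\infty$ and $\theta_{r^\star}^2/\tau\to\infty$. For $\widehat\Theta$ as in Theorem 8,*
$$\frac{\inf_{\lambda\ge0}\|\widehat\Theta^{\rm SNN}_\lambda-\Theta^\star\|_{\rm F}^2}{\|\widehat\Theta-\Theta^\star\|_{\rm F}^2}=1+\frac{m_1m_{-2}}{m_{-1}}+o_P(1).$$
*For an isotropic Gaussian design with $d_1/n\to\gamma<1$, the ratio tends to $1+(1-\gamma)^{-2}$.*

**Proof** Work on $\mathcal A$. The denominator is $(1+o(1))r^\star\tau m_{-1}$. Fix $\epsilon>0$ and apply Theorem 6 with $w_j\equiv\lambda$.

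If $\lambda\le(1-\epsilon)w_\circ$, then $\bar\alpha_j\ge c\epsilon$ for all $j$. The error is then at least $d_2(c\epsilon^2-C\eta)\tau$, which eventually exceeds any multiple of $\tau$.

Otherwise, consider $j\le r^\star$ along any sequence on which $R_j=O(\tau)$. Since $R_j\ge c\theta_j^2(1-\bar\alpha_j)^2$, we have $\bar\alpha_j\to1$. Hence $\lambda=(1+o(1))\theta_j(1-\bar\alpha_j)$ and
$$R_j=(1+o(1))(\lambda^2m_{-2}+\tau m_{-1}).$$
As $w_\circ^2=\tau m_1$, letting $\epsilon\to0$ gives the lower bound. It is attained at $\lambda=(1+\sqrt\eta)w_\circ$, for which $k=r^\star$.

The Marchenko–Pastur law has $m_1=1$, $m_{-1}=(1-\gamma)^{-1}$ and $m_{-2}=(1-\gamma)^{-3}$. □

## 5 | NECESSITY OF THE ASSUMPTIONS

Call a local minimizer *trapping* if WMVR-ADMM converges to it from a non-empty open set of initial values. Fix any $\rho>\|A\|_{\rm op}$.

**Proposition 10** *In each setting below there are fixed non-decreasing weights for which, with probability tending to one, $F$ has a trapping local minimizer whose value exceeds $\min F$ by at least a positive constant.*

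*(a) The rows of $X$ are independent $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ is any fixed matrix that is not a multiple of $I$. Here $d_2=2$, $\Theta^\star$ is a suitable fixed matrix, and $n\to\infty$.*

*(b) The dimensions grow with $d_2/d_1\to\zeta$, for any given $\zeta\in(0,1]$. The design and a rank-one signal are suitably chosen, and satisfy (A1) and (A2) with $K$ depending only on $\zeta$.*

By (a), isotropy is necessary for a guarantee that covers every signal. By (b), $d_2=o(d_1)$ is necessary for a guarantee that covers every bounded condition number.

## 6 | CONCLUSION AND DISCUSSION

For randomly oriented signals and $d_2\ll d_1$, the non-convexity of WNN regression is harmless at any bounded condition number. ADMM finds a nearly or exactly global minimizer, its error has an explicit formula, and suitable weights make it optimal among all estimators. Several questions remain.

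1. Theorem 5 allows initial values arbitrarily close to zero, but does not cover the exact zero initialization of Suh et al.
2. Assumption (A1) excludes Gaussian designs with $d_1/n\to1$. The regime $n\asymp d_1\asymp d_2$ is covered only when $d_2/d_1$ or $d_1/n$ is a small constant.
3. Without the gap condition we prove only near-global optimality. It would be useful to know when exact uniqueness survives ties in the signal.

## references

Argyriou, A., Evgeniou, T. and Pontil, M. (2008) Convex multi-task feature learning. *Machine Learning*, **73**, 243–272.

Brown, P. J. and Zidek, J. V. (1980) Adaptive multivariate ridge regression. *Annals of Statistics*, **8**, 64–74.

Chen, K., Dong, H. and Chan, K.-S. (2013) Reduced rank regression via adaptive nuclear norm penalization. *Biometrika*, **100**, 901–920.

Chen, P., Jiang, R. and Wang, P. (2025) A complete loss landscape analysis of regularized deep matrix factorization. arXiv:2506.20344.

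Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.

Dicker, L. H. (2016) Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, **22**, 1–37.

Dobriban, E. and Wager, S. (2018) High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics*, **46**, 247–279.

Donoho, D. and Gavish, M. (2014) Minimax risk of matrix denoising by singular value thresholding. *Annals of Statistics*, **42**, 2413–2440.

Efron, B. and Morris, C. (1972) Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika*, **59**, 335–347.

Gavish, M. and Donoho, D. (2017) Optimal shrinkage of singular values. *IEEE Transactions on Information Theory*, **63**, 2137–2152.

Gilman, K., Burer, S. and Balzano, L. (2022) A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653.

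Gu, S., Xie, Q., Meng, D., Zuo, W., Feng, X. and Zhang, L. (2017) Weighted nuclear norm minimization and its applications to low level vision. *International Journal of Computer Vision*, **121**, 183–208.

Kamber, A. and Parhi, R. (2026) On the loss landscape geometry of regularized deep matrix factorization: uniqueness and sharpness. arXiv:2603.27072.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. (2019) First-order methods almost always avoid strict saddle points. *Mathematical Programming*, **176**, 311–337.

Liu, Y. and Yin, W. (2019) An envelope for Davis–Yin splitting and strict saddle-point avoidance. *Journal of Optimization Theory and Applications*, **181**, 567–587.

Loh, P.-L. and Wainwright, M. J. (2015) Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, **16**, 559–616.

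Shub, M. (1987) *Global Stability of Dynamical Systems*. Springer.

Suh, N., Lin, L.-H. and Huo, X. (2024) High-dimensional multivariate linear regression with weighted nuclear norm regularization. *Journal of Computational and Graphical Statistics*, doi:10.1080/10618600.2024.2331020.

Yuan, M., Ekici, A., Lu, Z. and Monteiro, R. (2007) Dimension reduction and coefficient estimation in multivariate linear regression. *Journal of the Royal Statistical Society B*, **69**, 329–346.

Zhang, R. Y., Sojoudi, S. and Lavaei, J. (2019) Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *Journal of Machine Learning Research*, **20**(114), 1–34.

## 7 | APPENDIX

### 7.1 | Proof of Lemma 2

The penalty $\Omega$ is a non-negative combination of the tail sums $\sum_{j\ge l}\sigma_j$. By Mirsky's theorem, such a sum is the nuclear-norm distance to the matrices of rank less than $l$. Hence
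$$\Omega\Big(\sum_jt_jv_j^\top\Big)\le\sum_jw_j|t_j|$$
for every orthonormal basis $(v_j)$ and arbitrary vectors $t_j$.

The right side of (5), as a function of $(t,V)$, therefore majorizes $F(\sum_j t_jv_j^\top)-F(0)$, with equality at an ordered SVD. Any ordered SVD of $\widehat\Theta$ is thus a local minimizer of this function.

If $t_j\ne0$, optimality in $t_j$ gives $(A+w_j|t_j|^{-1}I)t_j=Bv_j$. This means that $t_j=\alpha_jz_j$, $|z_j|=|t_j|+w_j$ and $g_j(\alpha_j)=w_j$. If $t_j=0$, it gives $|Bv_j|\le w_j$. Since $g_j$ is strictly decreasing, part 1 follows. In the kernel of $\widehat\Theta$, choose the $v_j$ so that the vectors $Bv_j$ are orthogonal, with non-increasing lengths.

Let $i<j$, so that $\alpha_i\ge\alpha_j$. If both are zero, parts 2 and 3 hold by this choice.

If $\alpha_i=\alpha_j>0$, then $z_i$ and $z_j$ are the same multiple of $t_i$ and $t_j$. Both parts follow from $t_i\perp t_j$ and $|t_i|\ge|t_j|$.

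If $\alpha_i>\alpha_j$, rotate $v_i,v_j$ in their plane to $v_i',v_j'$, and put $t_l'=\alpha_lq_{\alpha_l}(A)Bv_l'$ for $l=i,j$. For $\alpha_l>0$,
$$2w_l|t_l'|\le\frac{1-\alpha_l}{\alpha_l}|t_l'|^2+\phi_l(\alpha_l).$$
So twice the $l$th term of (5) is at most $\phi_l(\alpha_l)-v_l'^\top M(\alpha_l)v_l'$, with equality before the rotation. The same holds trivially if $\alpha_l=0$.

It follows that $v_i$ locally maximizes the quadratic form of $M(\alpha_i)-M(\alpha_j)=(\alpha_i-\alpha_j)T$ on the unit circle of the plane. It is therefore a top eigenvector of the compression of $T$ to that plane. This gives $z_i^\top z_j=v_i^\top Tv_j=0$ and part 3. □

### 7.2 | Proof of Lemma 3

Write $U^\star=Z'(Z'^\top Z')^{-1/2}$, where $Z'$ is an independent copy of $Z$.

Let $G$ be a standard Gaussian $m\times p$ matrix. With probability at least $1-2e^{-t^2/2}$, all unit vectors $x$ satisfy $\big||Gx|-\sqrt m\big|\le\sqrt p+t$ (Davidson and Szarek, 2001, Theorem II.13). Apply this, with $t^2=8\log d_1$, to $[Z',Z]$ restricted to each of the at most $d_1$ non-zero spectral projections $\Pi=\mathbf 1\{A\ge x\}$.

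With probability at least $1-d_1^{-2}$, we obtain $\|Z'^\top Z'/d_1-I\|_{\rm op}\le C\eta$ and, for all these projections,
$$\|\Xi^\top\Pi\,\Xi-({\rm tr}\,\Pi/d_1)I\|_{\rm op}\le C\eta .$$
Every $f(A)$ is a combination of these projections whose coefficients have absolute sum at most $C\|f\|$. This proves (7).

Expanding $B=A\Theta^\star+\sqrt{\tau/d_1}A^{1/2}Z$ gives (8). Taking $f=1$ gives $B^\top B\succeq cH$. □

### 7.3 | Proof of Lemma 4

Put $\mathcal H:=\Delta^{-1/2}V^\top HV\Delta^{-1/2}$, which has unit diagonal. Define
$$T^f_{ij}:=z_i^\top f(A)z_j,\qquad \kappa_f(\alpha,\beta):=\int fq_\alpha q_\beta\,a^2\,d\mu,$$
$$\bar T^f_{ij}:=\kappa_f(\alpha_i,\alpha_j)\,v_i^\top Sv_j+\mathbf 1_{\{i=j\}}\tau\int fq_{\alpha_i}^2\,a\,d\mu .$$

We first compare these matrices. With $x(a):=1-a/K\in[0,1-K^{-2}]$ on $J$,
$$q_\alpha=\sum_{l\ge0}c_l(\alpha)x^l,\qquad c_l(\alpha)=\frac{(\alpha K)^l}{(1-\alpha+\alpha K)^{l+1}}\in[0,1].$$
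Writing $D_l={\rm diag}(c_l(\alpha_j))_j$, we get
$$T^f=\sum_{l,m}D_lV^\top B^\top(fx^{l+m})(A)BVD_m.$$
Apply (8) to each term. Since $\sum_{l,m}\|x^{l+m}\|\le C$, and the $D_l$ are contractions commuting with $\Delta$,
$$\|\Delta^{-1/2}(T^f-\bar T^f)\Delta^{-1/2}\|_{\rm op}\le C\eta\|f\|\,\|\mathcal H\|_{\rm op}.\tag{14}$$

We also need a standard multiplier bound. If $\psi$ is $C^1$ on $[0,1]^2$, entrywise multiplication by $(\psi(\alpha_i,\alpha_j))$ increases operator norms by at most a factor $C\|\psi\|_{C^1}$. To see this, expand $\psi(\alpha,\beta)=\sum_lb_l(\alpha)\cos(\pi l\beta)$. This is the inner product of the sequences $((1+l)b_l(\alpha))_l$ and $(\cos(\pi l\beta)/(1+l))_l$. Their $\ell_2$ norms are at most $C\|\psi\|_{C^1}$ and $C$, and Schur's bound for entrywise products is the product of these two bounds.

By Lemma 2(2), $T^1$ is diagonal. Also, $\kappa_1\ge c$. Multiply the matrix in (14), with $f=1$, entrywise by $1/\kappa_1(\alpha_i,\alpha_j)$, and delete its diagonal. The result is $I-\mathcal H$. Thus $\|\mathcal H-I\|_{\rm op}\le C\eta\|\mathcal H\|_{\rm op}$, and for small $\eta_0$,
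$$\|\mathcal H-I\|_{\rm op}\le C\eta.\tag{15}$$
The normalized off-diagonal part of $\bar T^f$ is the entrywise product of $(\kappa_f(\alpha_i,\alpha_j))$ with $\mathcal H-I$. Together with (14), this proves part 3.

By (15), the decreasing rearrangement of $(\Delta_j)$ agrees with $(h_j)$ within factors $1\pm C\eta$. For $i<j$, Lemma 2(3) and (8) give
$$\kappa_1(\alpha_i,\alpha_j)(s_i-s_j)\ge-C\eta(\Delta_i+\Delta_j),$$
so $\Delta_i\ge(1-C\eta)\Delta_j$. Sorting therefore changes each $\Delta_j$ by a factor $1\pm C\eta$, and $\Delta_j=(1\pm C\eta)h_j$. Part 2 now follows from (8).

In particular, $g_j=(1\pm C\eta)W(\theta_j^2,\cdot)$. Both functions satisfy the ratio bound (4). A relative discrepancy $C\eta$ between them is therefore offset by multiplying $1-\beta$ by $(1+C\eta)^{-K}$. This completes part 1.

For $j>k$ we have $\theta_j=0$ and $g_j(0)\le(1+C\eta)w_\circ\le w_j$, so $\alpha_j=\bar\alpha_j=0$. By (15), $H\preceq(1+C\eta)\tau I$ on $\mathcal T$, which proves part 4. □

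### 7.4 | Proof of Theorem 5

Work on the range of $A$, so that $A\succ0$. After one iteration, $\Lambda=A\Gamma-B$. The new $\Gamma$ has a density, as is seen by conditioning on the initial value of $\Gamma-\Lambda/\rho$.

Put $\|N\|_\rho^2:=\langle N,(\rho I-A)N\rangle$. In every later iteration, $\Theta^+$ attains the minimum in
$$\mathcal E(\Gamma):=\min_\Theta\big\{F(\Theta)+\tfrac12\|\Theta-\Gamma\|_\rho^2\big\},$$
and $\Gamma^+=(A+\rho I)^{-1}(A\Gamma+\rho\Theta^+)$.

**Step 1.** Since $\|\Theta^+-\Gamma^+\|_\rho\le\frac12\|\Theta^+-\Gamma\|_\rho$,
$$\mathcal E(\Gamma^+)\le\mathcal E(\Gamma)-\tfrac38\|\Theta^+-\Gamma\|_\rho^2 .$$
The function $\mathcal E$ is coercive. Hence the iterates are bounded, their increments vanish, and their cluster points form a connected set of fixed points.

**Step 2.** Fixed points correspond to pairs with $\Theta\in{\rm prox}(N)$ and
$$B=\rho N-(\rho I-A)\Theta.\tag{16}$$
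Let $\mathcal O$ be the open set of $N$ whose singular values are distinct, non-zero, and satisfy $\sigma_j(N)\ne w_j/\rho$. On $\mathcal O$, the map ${\rm prox}$ is single-valued and smooth.

Every pair has the form
$$N=U{\rm diag}(y_j)V^\top,\qquad \Theta=U{\rm diag}\big((y_j-w_j/\rho)_+\big)V^\top,$$
and the parameters $(U,V,y)$ have the same total dimension as $B$. If $N\notin\mathcal O$, then $y$ lies in a finite union of hyperplanes. The corresponding values of (16) form a null set, since the parametrization is locally Lipschitz.

On $\mathcal O$, the critical values of (16) are null by Sard's theorem. As $B$ has a density, almost surely every fixed point has $N\in\mathcal O$ and is a regular solution. Fixed points are then isolated, so the iterates converge.

Near a fixed point, $\mathcal E$ is smooth, with $\nabla\mathcal E(\Gamma)=(\rho I-A)(\Gamma-\Theta^+)$. Regularity says that its Hessian at the fixed point is non-singular. The iteration reads
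$$\Gamma^+=\Gamma-\rho(\rho^2I-A^2)^{-1}\nabla\mathcal E(\Gamma).\tag{17}$$

**Step 3.** The map ${\rm prox}$ is monotone, as follows by adding the defining inequalities of two minimizers. For two inputs with difference $\delta$ and outputs with difference $\delta^+$, this gives
$$\langle(\rho I-A)\delta,(\rho I+A)\delta^+\rangle\ge\langle(\rho I-A)\delta,A\delta\rangle.$$
The iteration map thus has a Lipschitz inverse on its image. Preimages of null sets are null, and the map is a local diffeomorphism at each fixed point.

If $\nabla^2\mathcal E$ has a negative eigenvalue at a fixed point, the Jacobian of (17) has an eigenvalue greater than one. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), orbits that remain near that point lie in a submanifold of positive codimension. Taking preimages and countable unions, convergence to any such point has probability zero.

The limit $\Gamma_\infty$ is therefore a strict local minimizer of $\mathcal E$. Since $F\ge\mathcal E$, with equality at $\Gamma_\infty$, it is a strict local minimizer of $F$. □

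### 7.5 | Proof of Theorem 7

We use a van Trees argument on the sphere. Fix $j$ with $\theta:=\theta_j>0$, and reveal the other columns of $U^\star$. Then $x:=\Theta^\star v_j^\star$ is uniform on the sphere of radius $\theta$ in a known subspace of dimension $d=d_1-d_2+1$.

Only $y:=Yv_j^\star\sim\mathcal N(Xx,\sigma^2I)$ carries information about $x$. It suffices to show that every estimator $\tilde x$ with values in that subspace has risk at least $(1-C\eta)R^{\rm opt}(\theta)$.

Let $A'$ be the compression of $A$ to the subspace, and $P_x$ the tangent projection at $x$. Put
$$\xi:=\sigma^{-2}P_xX^\top(y-Xx)-(d-1)x/\theta^2 .$$
The tangent field $P_xu$ has divergence $-(d-1)u^\top x/\theta^2$. Integration by parts gives
$$\mathbb E(\tilde x-x)\xi^\top=\mathbb EP_x=(1-1/d)I.$$
Also $\mathbb EP_xA'P_x\preceq A'+(K/d)I$, so
$$\mathbb E\xi\xi^\top\preceq\frac{d_1}{\tau}\Big(A'+\frac KdI\Big)+\frac{d_1}{\theta^2}I.$$
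With $a_i'$ denoting the eigenvalues of $A'$, the matrix Cauchy–Schwarz inequality yields
$$\mathbb E|\tilde x-x|^2\ge\frac{(1-1/d)^2}{d_1}\sum_{i=1}^d\frac{\tau\theta^2}{\tau+\theta^2(a_i'+K/d)}.$$

By interlacing, we may replace the $a_i'$ by the $d$ largest eigenvalues of $A$. By (A1), the integrand defining $R^{\rm opt}(\theta)$ is at most $CR^{\rm opt}(\theta)$ on the support of $\mu$. Omitting $d_2-1$ eigenvalues therefore costs a relative error of at most $C\eta^2$. The shift $K/d$ costs at most $C\eta$ if $A$ is invertible or if $\theta^2\le\eta d_1\tau$.

In the remaining case, $\mu(\{0\})\ge1/K$ and $\tau\le\eta\theta^2$. The component of $x$ in $\ker A'$ has posterior mean zero by reflection symmetry. The risk is then at least $\theta^2(\mu(\{0\})-\eta^2)$, while $R^{\rm opt}(\theta)\le\theta^2\mu(\{0\})+K\tau$. This proves the claim. □

### 7.6 | Proof of Proposition 10

Suppose that $w_1>0$ and $w_2>\|B\|_{\rm op}$. Define
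$$\psi(D):=\lambda_{\max}\{DB^\top(I+DA)^{-1}B\}-w_1^2D.$$
The terms $j\ge2$ in (5) are non-negative, so
$$2F(\Theta)\ge2F(0)-\psi(\sigma_1(\Theta)/w_1).$$

Let $D>0$ be a local maximizer of $\psi$, with top eigenvector $v$, and put $t=D(I+DA)^{-1}Bv$. Differentiating in $D$ with $v$ held fixed gives $|t|=w_1D$. The displayed bound is then an equality at $\Theta=tv^\top$. This matrix is therefore a local minimizer, with value $F(0)-\psi(D)/2$.

It is almost surely trapping. For a unit vector $v'\perp v$, the maximality of $v$ gives
$$\frac{|Bv'|^2}{1+D\|A\|_{\rm op}}\le v^\top B^\top(I+DA)^{-1}Bv\le(1+D\|A\|_{\rm op})w_1^2 ,$$
so $|Bv'|<w_1+\rho|t|$. Moreover, $B^\top t$ is parallel to $v$. Hence $\Theta+(B-A\Theta)/\rho$ has the simple top singular value $|t|+w_1/\rho$, and its unique proximal point is $\Theta$.

Thus $\Theta$ is a fixed point and a local minimizer of $\mathcal E$. By Step 2 of Section 7.4, the Hessian there is almost surely positive definite. Continuity of the iteration and the descent inequality then show that $\Theta$ attracts a neighborhood.

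It remains to exhibit non-global local maximizers of $\psi$.

**(a)** Take unit eigenvectors $u_1,u_2$ of $\Sigma$ with eigenvalues $a_1\ne a_2$. Put $b_1=1+a_1$, and choose $b_2>0$ with
$$(1+\sqrt{a_1a_2})^2<b_2^2<(1+a_1)(1+a_2).$$
Let $\Theta^\star=[b_1u_1/a_1,\ b_2u_2/a_2]$, $w_1=1$ and $w_2>\max(b_1,b_2)$. Locally uniformly in probability,
$$\psi(D)\to\max_{i=1,2}\frac{b_i^2D}{1+a_iD}-D .$$
Near $D=1$ the first branch dominates, and the limit has a strict local maximum of value $a_1$ there. The second branch reaches $(b_2-1)^2/a_2>a_1$. Both features persist for large $n$.

**(b)** Take $n=d_1$, $\sigma=1$ and $A={\rm diag}(K,1,\dots,1)$, with $K=9\theta^2/\zeta$. Let the signal have the single non-zero singular value $\theta$. Set $w_1=\theta/2$ and $w_j=5\theta$ for $j\ge2$. Then $\|B\|_{\rm op}\le4\theta+2+o_P(1)<w_2$ for large $\theta$.

The first row of $B/\sqrt K$ has squared length $\zeta+o_P(1)$, and is asymptotically orthogonal to $v_1^\star$. The other rows form a rank-one matrix with right singular vector $v_1^\star$ and norm $\theta+o_P(1)$, plus noise of norm at most $2+o_P(1)$. Uniformly for bounded $x$,
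$$\psi(x/\theta^2)=\max\Big\{\frac{9x}{1+9x/\zeta},\,x\Big\}-\frac x4+O(1/\theta)+o_P(1).$$
The leading expression has a strict local maximum at $x=5\zeta/9$, with value $25\zeta/36<1$.

Fix $\theta$ large. With probability tending to one, $\psi$ has a local maximum below $1$, whereas $\psi(1)\ge(\theta-3)^2/2-\theta^2/4>3$. The corresponding local minimizer exceeds $\min F$ by at least $1$. □
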